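\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[top=3cm,bottom=3cm,left=2.3cm,right=2.3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\gb}{\bar\gamma}

\begin{document}
\title{The price of avoiding replication for black-box latent penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the proximity operator of a latent penalty, that is, of the infimal convolution of $B$ convex functions defined on overlapping groups of $d$ variables. It is usually computed by replicating the variables, in a space whose dimension $\tilde d$ is the sum of the group sizes. We prove that replication cannot be avoided without losing speed when the functions are black boxes, accessed through values, gradients and proximal steps of size at most one. Let $K$ be the ratio between a bound on the latent solution and the required accuracy. Up to logarithmic factors, the worst-case number of calls is $BK$ with replication. It is $BK^2$ with a logarithmic number of bits per original variable, provided that this number is smaller than $B$. Moreover, for fixed $\eta>0$, making at most $BK^{3/2-\eta}$ calls requires order $\tilde d\log K$ bits, which is the size of the replicated vector. The lower bounds hold for arbitrary randomized algorithms and smooth functions, for suitable groups, when $B$ and $K$ are large enough and $d$ exceeds a polynomial in $BK$. The main tool is an exponentially small bound on the success probability of adaptive resolvent queries to Wishart matrices.
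\end{abstract}

{\bf keywords:} Structured sparsity, proximal methods, memory, oracle complexity\\

{\bf AMS Classification:} 90C25, 90C60, 68Q17

\section{Introduction}

Many structured models are described by writing the unknown as a sum of simple components, each supported on a group of variables and each paying its own penalty. The best known instance is the latent group lasso \cite{jacob}, and the construction extends to general penalties on the components \cite{combettes}. The components are called latent variables. The usual way to optimize is to store all of them, so that each variable is replicated once for every group containing it. When the groups overlap heavily, this takes far more space than the solution itself.

Villa, Rosasco, Mosci and Verri \cite{villa} set out to dispense with replication. For $\ell_p$ norms they wrote the proximity operator in terms of a projection, and computed it in the original space. Their work raises a general question: is replication just a convenient implementation, or does it buy something that no other use of memory can buy?

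The closest answers come from the theory of minimal lifting. Ryu \cite{ryu} for three operators, and Malitsky and Tam \cite{mt} for $B$ operators, showed that a frugal resolvent splitting has to store $B-1$ vectors; see \cite{morin} for forward steps. These theorems concern fixed point iterations built from fixed linear combinations, and they give no bound on the running time of other methods. Indeed the cyclic projections used in \cite{villa} converge with two stored vectors. Lower bounds for arbitrary algorithms with bounded memory were asked for in \cite{ws19}, and obtained in \cite{marsden,bzj,chenpeng,yu}. They concern a single nonsmooth function or a feasibility problem, and the superlinear memory of cutting plane methods. They do not address the dimension-free regime of proximal methods, where the known lower bounds \cite{ny,as,ws16} do not depend on memory.

In this paper we answer the question for penalties accessed as black boxes, through values, gradients and proximal steps of size at most $\gb$. Let $K$ be the inverse of the relative accuracy. Up to logarithmic factors, in high dimension and for $B$ larger than the number of bits stored per variable, the worst-case number of calls is
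\[
BK\quad\text{with replication},\qquad\qquad BK\Big(1+\frac K{\sqrt{\gb}}\Big)\quad\text{without replication}.
\]
Here ``without replication'' means a logarithmic number of bits per original variable. For unit steps, therefore, giving up replication squares the dependence on the accuracy. We also show that no compression scheme helps: to approach the first rate one needs, up to a constant, as many bits as the replicated vector occupies. To our knowledge these are the first bounds of this kind that put no restriction on the form of the algorithm. They do not apply to the norms considered in \cite{villa}, and they show why: for a norm, a unit proximal step gives access to steps of any size.

The paper is organized as follows. In Section \ref{sec:problem} we define the problem and state the results. Section \ref{sec:lower} proves the lower bound. Precisely, Subsection \ref{sec:wishart} shows that a certain random quadratic cannot be minimized quickly even with exponentially small probability, Subsections \ref{sec:instance} and \ref{sec:prox} build a penalty which forces many such quadratics to be minimized over and over, and Subsection \ref{sec:analysis} counts the calls. Section \ref{sec:upper} derives the upper bounds from known methods, which are recalled in the Appendix.\\

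\noindent{\bf Notation}. All norms are Euclidean. For a proper closed convex $f$ and $\gamma>0$, we denote by $\prox_{\gamma f}(z)$ and $\env_\gamma f(z)$ the minimizer and the minimum of $f+\nor{\cdot-z}^2/(2\gamma)$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz; $\env_\gamma f$ is $(1/\gamma)$-smooth. The indicator of a set $A$ is $\iota_A$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Latent penalties with bounded memory}\label{sec:problem}

Let $G_1,\dots,G_B$ cover $\{1,\dots,d\}$, and set $\tilde d=\sum_r|G_r|$. Let $P_r:\R^d\to\R^{G_r}$ be the restriction, and put $P^*v=\sum_rP_r^*v_r$ for $v\in\prod_r\R^{G_r}$. Given proper closed convex functions $g_r$ on $\R^{G_r}$, the latent penalty is
\[
\Omega(x)=\inf\Big\{\sum_{r=1}^Bg_r(v_r):\ P^*v=x\Big\}.
\]
Evaluating its proximity operator at $y\in\R^d$ is the problem
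\begin{equation}\label{LP}\tag{P}
\min_v\ \Phi(v),\qquad \Phi(v)=\frac12\nor{P^*v-y}^2+\sum_{r=1}^Bg_r(v_r).
\end{equation}
An instance has \emph{radius} $R$ if $\Phi$ has a minimizer $v^*$ with $\nor{v^*}\le R$. The point $x^*=P^*v^*$ does not depend on the minimizer, since
\begin{equation}\label{growth}
\tfrac12\nor{P^*v-x^*}^2\le\Phi(v)-\min\Phi .
\end{equation}
The task is to find $\hat x\in\R^d$ with $\nor{\hat x-x^*}\le R/K$. The latent variables are not part of the output.

\begin{definition}
Fix $\gb\ge1$. A \emph{call} is a triple $(r,z,\gamma)$ with $z\in\R^{G_r}$ and $0<\gamma\le\gb$. Its answer is the point $p=\prox_{\gamma g_r}(z)$ and the value $g_r(p)$. If $g_r$ is smooth we also allow $\gamma=0$, with answer $g_r(z)$ and $\nabla g_r(z)$.
\end{definition}

\begin{definition}
An \emph{algorithm with $M$ bits and $T$ calls} has a random seed $\omega$ and states $\sigma_0,\dots,\sigma_T\in\{0,1\}^M$, with $\sigma_0$ fixed. The $t$-th call is a function of $(t,\sigma_{t-1},\omega)$. The state $\sigma_t$ is a function of the same data and of the exact answer, and the output is a function of $(\sigma_T,\omega)$. These are arbitrary Borel functions, which may depend on the groups and on $y,R,K,\gb$. The algorithm \emph{solves} a class of instances if, on each of those of radius $R$, it achieves $\nor{\hat x-x^*}\le R/K$ with probability at least $2/3$.
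\end{definition}

This is the memory model of \cite{ws19,marsden}. Computation between calls is free, and calls can be made at any point and in any order. The value of $R$ is immaterial, as one sees by replacing $g_r$ with $a^2g_r(\cdot/a)$ and $y$ with $ay$.

\begin{example}\label{ex:norm}
For the latent group lasso $g_r$ is a multiple of the $\ell_p$ norm. By homogeneity $\prox_{\gamma g_r}(z)=\gamma\,\prox_{g_r}(z/\gamma)$, so that $\gb$ can be taken arbitrarily large.
\end{example}

\begin{example}
By the Moreau decomposition, $y-x^*$ is the proximal point at $y$ of $\sum_rg_r^*\circ P_r$, and a unit proximal step for $g_r$ is equivalent to one for $g_r^*\circ P_r$. Hence the case $\gb=1$ covers every method which computes the resolvent of a sum of $B$ subdifferentials from their individual resolvents. The latent variables are then the dual variables stored by product space splittings.
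\end{example}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $400\le s<B$ be integers, $K\ge1500$, $\gb\ge1$ and $d\ge(BK)^C$. There are groups $G_1,\dots,G_B$, each of size at least $d/2$, with the following property. Every algorithm with $M$ bits and $T$ calls which solves \eqref{LP} for $y=0$ and all convex $1$-smooth $g_1,\dots,g_B$ satisfies
\begin{equation}\label{lower}
T\ \ge\ c\,BK\left(1+\frac{K\,2^{-10^4M/(sd)}}{\sqrt{\gb\,\min\{s,K\}}}\right).
\end{equation}
This remains true if the output is allowed to depend on all the answers.
\end{theorem}

The integer $s$ is a free parameter, to be chosen according to $M$. In the other direction, each bit spent on every latent coordinate divides the overhead by a constant.

\begin{theorem}\label{thm:upper}
For any groups, any $y$, any $\gb\ge1$ and any integer $1\le J\le K$, there is an algorithm which solves \eqref{LP} for all proper closed convex $g_r$, with
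\[
M\le C\big(\tilde d\log J+d\log(2BKd)\big),\qquad
T\le C\,BK\Big(1+\frac K{J\sqrt{\gb}}\Big)\log^3(2BKd).
\]
If the $g_r$ are $1$-smooth, the bounds for $\gb=1$ are achieved with gradient calls alone.
\end{theorem}

\begin{corollary}\label{cor}
Let $B>400$, $K\ge1500$ and $d\ge(BK)^C$, and consider algorithms as in Theorem \ref{thm:lower}.
\begin{itemize}
\item[(i)] For every $M\le(B-1)d$ there are groups for which
\[
T\ge cBK\Big(1+\frac K{\sqrt{\gb\,(1+M/d)}}\Big).
\]
\item[(ii)] Let $\gb=1$. There are groups, with $\tilde d\ge Bd/2$, for which
\[
T\ge c\max\{BK^{3/2},\sqrt BK^2\}\,2^{-CM/\tilde d}.
\]
In particular $T\le BK^{3/2-\eta}$ implies $M\ge c\,\tilde d\,(\eta\log K-C)$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $s=\max\{400,\lceil M/d\rceil\}$ for (i), and $s=B-1$ for (ii).
\end{proof}

For $M$ of order $d\log(2BKd)$, item (i) matches Theorem \ref{thm:upper} with $J=1$ up to logarithms. Item (ii) shows that the term $\tilde d\log K$ in the memory used for $J=K$ is necessary. It also shows that, for fixed $B$, any memory $M=o(\tilde d\log K)$ forces $T\ge K^{2-o(1)}$.

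\section{A lower bound for all algorithms}\label{sec:lower}

We first describe the idea. The solution $x^*$ consists of hidden directions, which can only be discovered in sequence, by passing from one function to another about $BK$ times. Each function carries a lock: it discloses a new direction only if the call nearly minimizes a private random quadratic in at least $d/2$ variables. An algorithm which stores the latent variables minimizes each quadratic once. An algorithm which does not has to start again at most of its visits.

Chains of hidden directions are classical \cite{ny,as,ws16}, and we account for memory by the method of Borodin and Cook \cite{bc}, a union bound over the states. The difficulty is that there are $2^M$ states. The locks must therefore resist with a failure probability which is exponentially small in their total dimension.

\subsection{Resolvent queries to Wishart matrices}\label{sec:wishart}

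For a Euclidean space $E$ of dimension $p$, let $\W_E$ be the law with density proportional to $e^{-\operatorname{tr}S/2}$ on the positive definite operators on $E$. This is the Wishart law with $p+1$ degrees of freedom. Fix a unit vector $\theta$, write $S\theta=a\theta+u$ with $u\perp\theta$, and let $S'$ be the Schur complement of $S$ on $\theta^\perp$. The change of variables $S\mapsto(a,u,S')$ has constant Jacobian, and $\operatorname{tr}S=a+\nor u^2/a+\operatorname{tr}S'$. Hence $S'\sim\W_{\theta^\perp}$ is independent of $S\theta$, which has density
\begin{equation}\label{density}
c_p\,e^{-(a+\nor u^2/a)/2}\,\mathbf 1_{a>0},\qquad c_p^{-1}=2^p\pi^{(p-1)/2}\,\Gamma\big(\tfrac{p+1}2\big).
\end{equation}
In particular $a\sim\chi^2_{p+1}$. Conditioning on a value of $S\theta$ will always mean fixing $(a,u)$ and drawing $S'\sim\W_{\theta^\perp}$. By the duplication formula, the product of $c_p$ and the area $2\pi^{p/2}/\Gamma(p/2)$ of the unit sphere is $1/(p-1)!$.

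This stability under Schur complements was used in \cite{bhsw} to analyze matrix-vector products. After a resolvent query the conditional law is no longer Wishart. The next lemma shows that dividing by a determinant restores it, and bounds the law of the direction of the answer by a multiple of the uniform one.

\begin{lemma}\label{lem:step}
Let $S\sim\W_E$, let $H\succeq I$ be symmetric, let $q\ne0$, and let $F,\psi\ge0$ be Borel functions. Suppose that $\E[F(S)\mid Sx=q-Hx]\le\psi(x/\nor x)$ whenever $\scal x{q-Hx}>0$. Then, with $\theta$ uniform on the unit sphere,
\[
\E\,\frac{F(S)}{\det(H+S)}\le\frac2{(p-1)!}\,\E\,\psi(\theta).
\]
\end{lemma}
\begin{proof}
The map $S\mapsto x=(H+S)^{-1}q$ has derivative $\dot S\mapsto-(H+S)^{-1}\dot Sx$. Its normal Jacobian is thus that of the surjective linear map $\dot S\mapsto\dot Sx$, divided by $\det(H+S)$. Its fibre over $x$ is the fibre of this linear map over $q-Hx$. Denoting by $\rho_x$ the density of $Sx$, the coarea formula gives
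\[
\E\,\frac{F(S)}{\det(H+S)}=\int_E\rho_x(q-Hx)\,\E[F(S)\mid Sx=q-Hx]\,dx .
\]
Put $x=\theta/t$ with $t>0$. Then $dx=t^{-p-1}dt\,d\theta$ and $\rho_x(q-Hx)=t^p\rho_\theta(tq-H\theta)$. Let $a=t\scal q\theta-\scal\theta{H\theta}$. The density vanishes unless $a>0$, and in that case $dt/t=da/(a+\scal\theta{H\theta})\le da$. By \eqref{density},
\[
\int_0^\infty\rho_\theta(tq-H\theta)\,\frac{dt}t\le c_p\int_0^\infty e^{-a/2}da=2c_p .
\]
Multiplying by $\psi(\theta)$ and integrating over the sphere proves the claim.
\end{proof}

\begin{lemma}\label{lem:wishart}
Let $D\ge16$ and $L\ge1$ be integers, and let $\Lambda\ge\log(2D)$ satisfy $L^2\Lambda\le D$. Let $W_1,\dots,W_k\sim\W_{\R^D}$ be independent, and let $e_1,\dots,e_k$ be fixed unit vectors. A deterministic procedure makes adaptive queries $(r,q,\lambda)$ with $\lambda\in[1,\Lambda]$, answered by $(W_r+\lambda I)^{-1}q$, at most $L$ for each $r$. At any time it may ask to see $W_r$, after which it makes no more queries to $r$. Let $X_r$ be the span of the answers for $r$. Then, for every $\delta>0$,
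\[
\Pr\Big(\min_{x\in X_r}\scal{x-e_r}{W_r(x-e_r)}\le\delta D\ \text{ for all }r\Big)\le(2^{30}\delta)^{kD/8}.
\]
\end{lemma}
\begin{proof}
Call $A$ the event in the statement, and say that $r$ succeeds if its inequality holds.

\emph{Reduction of a query.} Consider one matrix $W$, and let $X$ be the current span. An answer $x$ says exactly that $Wx=q-\lambda x$. Thus the matrices compatible with the past are those of the form $W=W_0+(0\oplus S)$, where $W_0\succeq0$ is known, and the Schur complement $S$ is any positive definite operator on $X^\perp$. Eliminating the $X$-component of $x$ from the next equation $(W+\lambda I)x=q$ gives
\[
(H+S)x^\perp=q'.
\]
Here $x^\perp$ is the component in $X^\perp$, which determines $x$, the vector $q'$ is known, and $H\succeq I$ is the Schur complement of $W_0+\lambda I$ on $X^\perp$. Since the compression of $W+\lambda I$ to $X$ has determinant at least one,
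\begin{equation}\label{detbound}
\det(H+S)\le\det(W+\Lambda I).
\end{equation}
A query with $q'=0$ has a known answer in $X$, and can be omitted. Every other query raises $\dim X$ by one. Additional queries can only enlarge $A$, so we assume that exactly $L$ queries with $q'\neq0$ are made to each matrix, and that it is shown afterwards. Note also that $\min_{x\in X}\scal{x-e}{W(x-e)}=\scal{e^\perp}{Se^\perp}$.

\emph{A weighted probability.} Let $X$ have dimension $j\le L$. Let $Y\supseteq X$ be a uniformly random subspace of dimension $L$, let $S\sim\W_{Y^\perp}$, and let $e_r^\perp$ be the projection of $e_r$ on $Y^\perp$. Define
\[
\psi_r(X)=\Pr\big(\scal{e_r^\perp}{Se_r^\perp}\le\delta D\big)\prod_{i=j}^{L-1}\frac2{(D-i-1)!}.
\]
For a partial history, draw the Schur complements of the matrices not yet shown independently from $\W_{X_r^\perp}$, and let the procedure continue. Let $V$ be the expectation of $\mathbf 1_A$ divided by the product of the determinants $\det(H+S)$ over the remaining queries. We claim that
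\[
V\le\prod_{r\text{ not shown}}\psi_r(X_r)\prod_{r\text{ shown}}\mathbf 1\{r\text{ succeeds}\}.
\]
We use backward induction. If the next move shows $W_r$, then $\dim X_r=L$ and the indicator has mean $\psi_r(X_r)$. If it is a query to $r$ and $\dim X_r=j$, we apply Lemma \ref{lem:step} on $E=X_r^\perp$. The conditional expectation appearing there is the value of $V$ at the extended history, because a Schur complement of $S$ is a Schur complement of $W_r$. The claim then follows from $\psi_r(X)=\frac2{(D-j-1)!}\E\,\psi_r(X+\R\theta)$.

Let $Z$ be the product of all the $kL$ determinants. At the empty history the claim reads $\E[\mathbf 1_A/Z]\le\prod_r\psi_r(\{0\})$. By the Cauchy--Schwarz inequality and \eqref{detbound},
\begin{equation}\label{cs}
\Pr(A)^2\le\E[\mathbf 1_A/Z]\;\E Z\le\prod_{r=1}^k\psi_r(\{0\})\,\E\det(W_r+\Lambda I)^L .
\end{equation}

\emph{Two moment estimates.} Expand $\det(W+\Lambda I)$ in principal minors. A minor of order $D-j$ is distributed as a product of independent variables $\chi^2_{j+2},\dots,\chi^2_{D+1}$. Moreover $\E(\chi_i^2)^L=\prod_{l=0}^{L-1}(i+2l)\le(i+L-1)^L$. By Minkowski's inequality,
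\[
\big(\E\det(W+\Lambda I)^L\big)^{1/L}\le\sum_{j=0}^D\binom Dj\Lambda^j\frac{(D+L)!}{(j+L)!}\le(D+L)!\sum_{j\ge0}\frac{(D\Lambda)^j}{(j!)^2}\le(D+L)!\,e^{2\sqrt{D\Lambda}}.
\]
For $X=\{0\}$, the variable $\scal{e^\perp}{Se^\perp}$ is the product of $\nor{e^\perp}^2$ and an independent $\chi^2_{D-L+1}$. Set $a=D/4$, and note that $L\le\sqrt D\le D/4$. For $i\ge3D/4$, log-convexity of $\Gamma$ gives
\[
\E(\chi_i^2)^{-a}=2^{-a}\,\Gamma(i/2-a)/\Gamma(i/2)\le(i-2a-2)^{-a}\le(8/D)^a .
\]
The product of $\nor{e^\perp}^2$ and an independent $\chi^2_D$ is a $\chi^2_{D-L}$, and $\E(\chi^2_D)^{-a}\ge D^{-a}$. Hence $\E\nor{e^\perp}^{-2a}\le8^a$, and Markov's inequality yields $\Pr(\scal{e^\perp}{Se^\perp}\le\delta D)\le(64\delta)^{D/4}$.

Finally $2(D+L)!/(D-i-1)!\le(2D)^{2L}$ for $i<L$. Each factor in \eqref{cs} is therefore at most
\[
(64\delta)^{D/4}(2D)^{2L^2}e^{2L\sqrt{D\Lambda}}\le(64\delta)^{D/4}e^{4D}\le(2^{30}\delta)^{D/4}.\qedhere
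\]
\end{proof}

\subsection{The hard penalty}\label{sec:instance}

Fix the data of Theorem \ref{thm:lower}, and set
\begin{gather*}
n=2\lfloor K/1500\rfloor,\qquad N=s\lfloor(B-1)/s\rfloor,\qquad m=\min\{s,n\},\qquad\tau=\frac1{10n},\\
b=\min\Big\{1+\frac{10^4M}{sd},\ \log_2K\Big\},\qquad\delta=2^{-30-2b}.
\end{gather*}
Thus $K/1500\le n\le K/750$ and $N\ge(B-1)/2$. We call the indices $1,\dots,N$ \emph{leaves}, and divide them into \emph{clusters} of size $s$. The index $B$ is the \emph{hub}. Each cluster has $s$ \emph{chains}, and each chain has $n$ \emph{links}. Link $l$ of chain $a$ belongs to leaf $\pi_l(a)$ of the same cluster. The permutations $\pi_l$ are given by the following lemma, which says that small sets of leaves cannot carry many chains far.

\begin{lemma}\label{lem:routes}
There are permutations $\pi_1,\dots,\pi_n$ of $\{1,\dots,s\}$ with the following property. Let $n_0=n/2$, and let $A_1,\dots,A_{n_0}$ be any subsets of size at most $s/200$. Then fewer than $s/2$ chains $a$ admit indices $1\le i_1\le\dots\le i_{n_0}\le n_0$ with $\pi_l(a)\in A_{i_l}$ for all $l\le n_0$.
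\end{lemma}
\begin{proof}
Take the permutations independent and uniform, and let $u=\lceil s/2\rceil$. There are at most $4^{un_0}$ choices of the sets, $4^u$ choices of $u$ chains, and $4^{un_0}$ choices of their indices. For each choice and each $l$, the $u$ conditions on $\pi_l$ hold with probability at most $(s/200)^u(s-u)!/s!\le(e/200)^u$. The property thus fails with probability at most $(64e/200)^{un_0}<1$.
\end{proof}

\paragraph{The groups.} Chain $a$ has \emph{positions} $(a,1),\dots,(a,2n)$, and its link $l$ consists of $(a,2l-1)$ and $(a,2l)$. Let $I_r$ be the set of positions in the $n$ links of leaf $r$, and let $I_B$ be the set of all the $2nN$ positions. Each position receives its own block of $D'=\lfloor d/(4nN)\rfloor$ coordinates. The remaining $D\ge d/2$ coordinates form the \emph{common block}. For a leaf or the hub, $G_r$ consists of the common block and of the blocks indexed by $I_r$. For $N<r<B$ we let $G_r$ be the common block, and $g_r=0$.

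\paragraph{The locks.} For each leaf draw an independent $W_r\sim\W_{\R^D}$, and let $e_r$ be the $r$-th basis vector of the common block. With $\alpha=mD/(n^2\delta)$ and $\beta=\sqrt n/D$, define
\[
\varphi_r(w)=\frac\alpha2\scal w{W_r^{-1}w}-\alpha\beta\scal{e_r}w+\frac{\alpha\beta^2}2\Big(1-\frac\delta3\Big)D .
\]
Its minimizer is $w_r^*=\beta W_re_r$, and
\begin{equation}\label{lock}
\varphi_r(\beta W_rx)=\frac m{2n\delta D}\Big[\scal{x-e_r}{W_r(x-e_r)}-\scal{e_r}{W_re_r}+\Big(1-\frac\delta3\Big)D\Big].
\end{equation}

\paragraph{The functions.} We first define functions of $(t,w)\in\R^{I_r}\times\R^D$. For a leaf $r$, let $\mathcal D_r$ be the set of $t\in[0,1]^{I_r}$ such that $t_{a,j}\ge t_{a,j'}$ whenever $j<j'$ and both positions belong to $I_r$. Put
\[
\ell_r(t)=\sum_{\text{links }(a,l)\text{ of }r}(t_{a,2l-1}-t_{a,2l}),\qquad
f_r(t,w)=\iota_{\mathcal D_r}(t)+\max\{\tau\ell_r(t),\varphi_r(w)\}.
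\]
On $\mathcal D_r$ each of the $n$ terms of $\ell_r$ lies in $[0,1]$, and the terms of one chain add up to at most one. Hence
\begin{equation}\label{range}
0\le\ell_r\le m\quad\text{on }\mathcal D_r .
\end{equation}
For the hub, put $f_B(t,w)=\tau\sum_a\max\{t_{a,2n},0\}$ if
\[
t_{a,1}=1\quad\text{and}\quad t_{a,2l}=t_{a,2l+1}\qquad\text{for all chains $a$ and }1\le l<n,
\]
and $f_B=+\infty$ otherwise.

Next we hide the coordinates. For each position $i$ draw an independent \emph{key} $\xi_i$, uniform in $\{\pm1/\sqrt{D'}\}^{D'}$. Let $\epsilon_r=1$ for the leaves and $\epsilon_B=-1$. Write a point of $\R^{G_r}$ as $(p,w)$, with $p=(p_i)_{i\in I_r}$ and $w$ in the common block, and define
\begin{equation}\label{F}
F_r(p,w)=\inf\big\{f_r(t,w):\ |\epsilon_r\scal{\xi_i}{p_i}-t_i|\le\tau\text{ and }\nor{p_i}\le2\text{ for all }i\in I_r\big\},\qquad g_r=\env_1F_r .
\end{equation}
The function $F_r$ is proper, closed and convex, since $t$ ranges in a compact set. Thus $g_r$ is convex and $1$-smooth.

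\subsection{Computing the proximity operators}\label{sec:prox}

In this subsection we compute first the solution of \eqref{LP}, and then the answers to the calls. Let $\mathcal E$ be the event that
\[
|\scal{e_r}{W_re_r}-D|\le\frac{\delta D}3\ \text{ for all leaves},\qquad
\sum_{r\le N}\nor{w_r^*}^2+\Big\|\sum_{r\le N}w_r^*\Big\|^2\le600\,nN .
\]

\begin{lemma}\label{lem:solution}
We have $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$ the instance with $y=0$ has radius $R=25\sqrt{nN}$, and the block of $x^*$ at position $(a,j)$ is $(-1)^j\tau\,\xi_{a,j}$.
\end{lemma}
\begin{proof}
Since $\scal{e_r}{W_re_r}\sim\chi^2_{D+1}$, by Chebyshev's inequality the first condition fails with probability at most $CN/(\delta^2D)$. This is at most $0.01$, because $\delta\ge2^{-30}K^{-2}$ and $d\ge(BK)^C$. By \eqref{density}, $\E\nor{W_re_r}^2=2(D+1)^2$, so that $\E\nor{w_r^*}^2\le3n$. The $w_r^*$ are independent and have orthogonal means. The left side of the second condition therefore has mean at most $6nN$, and Markov's inequality applies.

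Let $u$ have blocks $u_{a,j}=(-1)^{j+1}\tau\xi_{a,j}$ and vanish on the common block. It suffices to find $v$ with $\nor v\le R$, $P^*v=-u$, and $\nabla g_r(v_r)=P_ru$ for all $r$. For the leaves and the hub, the last condition means that $P_ru\in\partial F_r(v_r-P_ru)$. On every chain set
\[
t_{a,2l-1}=t_{a,2l}=1-\frac{2l-1}{2n},\qquad t'_{a,j}=1-\frac{\lfloor j/2\rfloor}n .
\]
Then $t'_{a,j}-t_{a,j}=(-1)^{j+1}5\tau$.

For a leaf, $f_r\ge\tau\ell_r$ everywhere. Equality holds at $(t,w_r^*)$, because $t$ restricts to a point of $\mathcal D_r$, and $\varphi_r(w_r^*)\le0$ on $\mathcal E$ by \eqref{lock}. It follows that $F_r(p,w)\ge\sum_{i\in I_r}(\scal{u_i}{p_i}-\tau^2)$, with equality at
\[
p_{a,j}=\big(t_{a,j}+(-1)^{j+1}\tau\big)\xi_{a,j},\qquad w=w_r^* .
\]
For the hub, $f_B(t'',w)\ge N\tau+\tau\sum_{a,j}(-1)^jt''_{a,j}$ for all $t''$, with equality at $t'$. It follows that $F_B(p,w)\ge N\tau+\sum_i(\scal{u_i}{p_i}-\tau^2)$, with equality at
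\[
p'_{a,j}=\big(-t'_{a,j}+(-1)^{j+1}\tau\big)\xi_{a,j},\qquad w=-\sum_{r\le N}w_r^* .
\]
Thus $P_ru$ is a subgradient of $F_r$ at these points. Adding $P_ru$ to them defines $v_r$, and we take $v_r=0$ for $N<r<B$. At position $i$ we get $(P^*v)_i=p_i+p_i'+2u_i=-u_i$, and $P^*v$ vanishes on the common block. Each of the $4nN$ position blocks of $v$ has norm at most $2$, so that $\nor v^2\le16nN+600nN\le R^2$.
\end{proof}

Consider now a call $(r,z,\gamma)$ to a leaf or to the hub. Put $\gamma'=1+\gamma\in[1,2\gb]$ and $\hat z=\prox_{\gamma'F_r}(z)$. By the standard formulas for the Moreau envelope, the proximal point of $g_r$ is $(z+\gamma\hat z)/\gamma'$. At this point the gradient of $g_r$ is $(z-\hat z)/\gamma'$, and its value is $F_r(\hat z)+\nor{z-\hat z}^2/(2\gamma'^2)$. We may therefore regard $\hat z$ and $F_r(\hat z)$ as the answer.

Let $z_0$ be the common block of $z$. We say that a call to a leaf $r$ \emph{opens} $r$ if
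\[
\varphi_r\big(\prox_{\gamma'\varphi_r}(z_0)\big)\le\tau m .
\]
The next two lemmas describe how an answer depends on the locks and on the keys, respectively.

\begin{lemma}\label{lem:gate}
For a call to a leaf $r$, let $\lambda=\gamma'\alpha$, $q=z_0/\beta+\lambda e_r$ and $x=(W_r+\lambda I)^{-1}q$.
\begin{itemize}
\item[(a)] Whether the call opens $r$ is determined by the call and $x$. If it does and $\mathcal E$ holds, then $\scal{x-e_r}{W_r(x-e_r)}\le\delta D$.
\item[(b)] If the call does not open $r$, its answer is unchanged when $f_r$ is replaced in \eqref{F} by $f_r^0(t,w)=\iota_{\mathcal D_r}(t)+\varphi_r(w)$. It is then determined by the call, the keys and $x$.
\end{itemize}
\end{lemma}
\begin{proof}
The optimality condition gives $\prox_{\gamma'\varphi_r}(z_0)=\beta W_rx=\beta(q-\lambda x)$. The bracket in \eqref{lock} equals $\scal{x-2e_r}{q-\lambda x}+(1-\delta/3)D$, and the call opens $r$ exactly when it is at most $\delta D/5$. Since $1/5+2/3\le1$, this proves (a).

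Let $F_r^0$ be obtained from $f_r^0$. It is the sum of $\varphi_r(w)$ and of an indicator in $p$ which does not involve $W_r$. We have $F_r\ge F_r^0$, and by \eqref{range} equality holds wherever $\varphi_r(w)>\tau m$. If the call does not open $r$, equality thus holds at $\prox_{\gamma'F_r^0}(z)$, which is consequently also the proximal point of $F_r$.
\end{proof}

Let $\Pi$ be the projection of $\R^{D'}$ onto the ball of radius $2$. The following argument is of the same kind as the coordinate-wise one behind the active set strategy in \cite[Lemma 2]{villa}.

\begin{lemma}\label{lem:trunc}
Let $F$ be obtained from $f\in\{f_r,f_r^0\}$ as in \eqref{F}. Let $U\subseteq I_r$ be such that setting $t_i=0$ for all $i\in U$ never increases $f$. If $|\scal{\xi_i}{\Pi z_i}|\le\tau$ for all $i\in U$, then $\prox_{\gamma'F}(z)$ and the value of $F$ there are obtained by solving a problem which does not involve the keys $\xi_i$, $i\in U$.
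\end{lemma}
\begin{proof}
Both are found by minimizing $f(t,w)+\nor{(p,w)-z}^2/(2\gamma')$ over $(t,p,w)$, under the constraints in \eqref{F}. Replacing $(t_i,p_i)$ with $(0,\Pi z_i)$ for all $i\in U$ preserves the constraints and increases neither term. We may thus freeze these variables at these values, and delete their constraints.
\end{proof}

\subsection{Complexity analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\[
\Lambda=2\gb\alpha,\qquad L=\big\lfloor\sqrt{D/\Lambda}\big\rfloor=\Big\lfloor\frac{n\,2^{-15-b}}{\sqrt{2\gb m}}\Big\rfloor,\qquad L'=\max\{L,1\},\qquad k=\lfloor s/400\rfloor,
\]
and $T_0=\frac12\cdot\frac Ns\cdot\frac n2\cdot kL'$. Since $k\ge s/800$, the number $T_0$ is at least the right side of \eqref{lower}. Also $T_0\le BK^2$. Suppose that $T\le T_0$, and fix the seed $\omega$. We show that, with probability at least $0.96$ over the keys and the locks, $\mathcal E$ holds and the algorithm fails. Averaging over $\omega$ and using Lemma \ref{lem:solution} then contradicts the assumption that the algorithm solves the class.

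\emph{Step 1: keys are discovered only by opening leaves.} Keep a counter $\nu_a$ for each chain, initially zero, and call position $(a,j)$ \emph{visible} if $j\le2\nu_a+1$. When a call opens leaf $r$, increase by one the counter of every chain whose link $\nu_a+1$ belongs to $r$. With the counters as they are before a call, Lemma \ref{lem:trunc} applies as follows.
\begin{itemize}
\item For the hub, let $U$ be the set of invisible positions. It does not contain $(a,1)$ and does not separate any pair $(a,2l),(a,2l+1)$. Setting these coordinates to zero does not increase $f_B$.
\item For a leaf which is not opened, use $f_r^0$ by Lemma \ref{lem:gate}(b), and let $U$ be the set of invisible positions in $I_r$. Setting a final segment of each chain to zero preserves $\mathcal D_r$.
\item For a leaf which is opened, let $U=\{(a,j)\in I_r:j>2\nu_a+2\}$. This is a union of whole links, so that $\mathcal D_r$ is preserved and $\ell_r$ does not increase.
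\end{itemize}
In each case the positions in $U$ are invisible before the call, and those in $I_r\setminus U$ are visible after it.

Consider the \emph{ideal run}, in which every such call is answered by the reduced problem of Lemma \ref{lem:trunc}. It reads a key only when this is visible. Given the locks and the keys read so far, the invisible keys are thus still independent and uniform. By Hoeffding's inequality, an invisible key satisfies $|\scal{\xi_i}{\zeta}|>\tau$ with probability at most $2e^{-D'\tau^2/8}$, for any vector $\zeta$ of norm at most $2$ determined by this information. We apply this to $\zeta=\Pi z_i$ at every call, and to $\zeta=\hat x_i/\nor{\hat x_i}$ for the nonzero blocks of the output. All these inner products are at most $\tau$ in absolute value, except with probability
\[
(T+1)\cdot2nN\cdot2e^{-D'\tau^2/8}\le0.01 .
\]
In that case the true run coincides with the ideal one, by induction on the calls. Moreover, for every position $i$ which is invisible at the end,
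\begin{equation}\label{miss}
\nor{\hat x_i\pm\tau\xi_i}^2\ge\tau^2(1-\tau^2)\ge\tau^2/2 .
\end{equation}

\emph{Step 2: few leaves are opened in a short window.} Fix a cluster, a time $t$ and a state $\sigma\in\{0,1\}^M$. Start the algorithm from $(t,\sigma)$, with the true answers, and stop it when it halts or has made $kL'$ calls to leaves of the cluster. We call this a \emph{window}. It is \emph{bad} if it opens at least $2k$ distinct leaves of the cluster. We claim that
\begin{equation}\label{bad}
\Pr(\mathcal E\text{ holds and some window is bad})\le0.01 .
\end{equation}
If $L=0$ there are no bad windows. Assume $L\ge1$. Then $b<\log_2K$, and so $b=1+10^4M/(sd)$. In a window, fewer than $k$ leaves of the cluster are called more than $L$ times. A bad window therefore has $k$ leaves which are each opened within their first $L$ calls in the window.

Fix a set of $k$ leaves of the cluster, and condition on all the keys and on the locks of all other leaves. By Lemma \ref{lem:gate}, the window can be simulated by a procedure as in Lemma \ref{lem:wishart}. Indeed, a call to one of the $k$ leaves is handled by one query, with $\lambda\in[\alpha,\Lambda]$. If the call turns out to open $r$, or if $r$ has already received $L$ queries, the procedure asks to see $W_r$, and computes this and all later answers for $r$ by itself. The hypotheses of Lemma \ref{lem:wishart} hold, because $\alpha\ge D/K^2\ge\log(2D)$. By Lemma \ref{lem:gate}(a), the probability that $\mathcal E$ holds and that each of the $k$ leaves is opened within its first $L$ calls is at most
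\[
(2^{30}\delta)^{kD/8}=2^{-bkD/4}\le2^{-bsd/6400}\le2^{-M-sd/6400}.
\]
There are at most $B$ clusters, $T2^M$ pairs $(t,\sigma)$ and $2^s$ sets of leaves. Since $BT\,2^{s-sd/6400}\le0.01$, this proves \eqref{bad}.

\emph{Step 3: conclusion.} With probability at least $0.96$, the event $\mathcal E$ and the conclusions of Step 1 hold, and no window is bad. As $T\le T_0$, at least half of the clusters receive at most $(n/2)kL'$ calls. The calls to such a cluster split into at most $n/2$ consecutive windows, each starting from some time and state. Each of them opens fewer than $2k\le s/200$ leaves. A chain passes its links in order, and passes each one in a window which opens its leaf. By Lemma \ref{lem:routes}, at least half of the chains of the cluster end with $\nu_a<n/2$, and so have at least $n$ invisible positions.

In total at least $nN/4$ positions are invisible. By Lemma \ref{lem:solution} and \eqref{miss},
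\[
\nor{\hat x-x^*}\ge\tau\sqrt{nN/8}=\frac R{250\sqrt8\,n}>\frac RK .\qedhere
\]
\end{proof}

\section{The replicates formulation at reduced precision}\label{sec:upper}

The algorithm behind Theorem \ref{thm:upper} combines known ingredients: a proximal point method in the latent space whose steps are solved in the dual \cite{tomioka}, acceleration of inexact steps \cite{slb,catalyst}, and variance reduction \cite{svrg}. For $J=1$ it is a smoothing method, as in \cite{nesterov}. The point is that only the outer loop stores latent vectors, and that $J$ outer steps need only $O(\log J)$ bits per coordinate.

We normalize $R=1$ and set $h=64K^2/J^2$. For a latent vector $\bar v$ and $x\in\R^d$, let
\[
Q_r(x)=\prox_{hg_r}\big(\bar v_r+hP_r(y-x)\big),\qquad
\Psi_r(x)=\Big(g_r+\frac{\nor{\cdot-\bar v_r}^2}{2h}\Big)^*\big(P_r(y-x)\big).
\]
The function $\Psi_r$ is convex and $h$-smooth, with $\nabla\Psi_r=-P_r^*Q_r$. The minimizer $\bar x$ of $\Psi=\frac12\nor\cdot^2+\sum_r\Psi_r$ satisfies $\bar x=P^*Q(\bar x)$. Comparing optimality conditions gives $\prox_{h\Phi}(\bar v)=Q(\bar x)$.

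\begin{algorithm}[ht]
\caption{Replication with $O(\log J)$ bits per coordinate}\label{algo}
\begin{algorithmic}
\STATE \textbf{Given:} $J$, $K$. \textbf{Let:} $v^0=\bar v=0$.
\FOR{$j=1,\dots,J-1$}
\STATE Approximately compute the minimizer $\bar x$ of $\Psi$.
\STATE For one $r$ at a time, compute $Q_r(\bar x)$ and round it to the grid of mesh $J^{-2}\tilde d^{-1/2}$, obtaining $v^j_r$.
\STATE $\bar v=v^j+\frac{j-1}{j+2}(v^j-v^{j-1})$
\ENDFOR
\RETURN an approximation of the minimizer $\bar x$ of $\Psi$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ell=\log(2BKd)$, and call a quantity \emph{moderate} if it is at most $e^{O(\ell)}$.

\emph{Outer loop.} The map $\prox_{h\Phi}$ is a gradient step for $f=\env_h\Phi$, which has the same minimum and minimizers as $\Phi$. If each $Q(\bar x)$ is computed within $J^{-2}/2$, the error after rounding is at most $J^{-2}$. By \eqref{agd}, $f(v^j)-\min f\le8/(h(j+1)^2)$ for $j\le J-1$. The same bound holds with $j=J$ for a further exact step $v^J=\prox_{h\Phi}(\bar v)$. For this step we need the value of $\Phi$ rather than that of $f$, which we obtain by taking the last center to be $v^{J-1}$: that is, the last pass of the loop omits the extrapolation and sets $\bar v=v^{J-1}$. Then
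\[
\Phi(Q(\bar x))-\min\Phi\le f(v^{J-1})-\min f\le\frac8{hJ^2}=\frac1{8K^2},
\]
and $\nor{\bar x-x^*}\le1/(2K)$ by \eqref{growth}.

The bound on $f(v^j)$ gives $h\nor{\nabla f(v^j)}\le4$. Since gradient steps are nonexpansive, $\nor{v^{j+1}-v^j}\le\nor{v^j-v^{j-1}}+5$, and so $\nor{v^j}=O(J^2)$. In units of the mesh, $v^j$ is an integer vector of norm $O(J^4\sqrt{\tilde d})$. Writing each entry with a self-delimiting code takes $O(\tilde d\log J)$ bits in total, by concavity of the logarithm. Three such vectors are stored at a time, and none if $J=1$. Since $Q$ is $h\sqrt B$-Lipschitz, it remains to compute $\bar x$ and the $Q_r$ to accuracy $e^{-O(\ell)}$.

\emph{Evaluating $Q_r$.} If $h\le\gb$, one call suffices. Otherwise $\prox_{hg_r}(z)$ is the minimizer of $\env_{\gb}(g_r+\nor{\cdot-z}^2/(2h))$. This function has condition number at most $1+h/\gb$, and a gradient step on it is one call with step $\gb h/(\gb+h)$. The minimizer has moderate norm whenever $x$ has, because $\nor{Q_r(x)-v_r^*}\le\nor{\bar v_r-v_r^*}+h\nor{x-x^*}$. By \eqref{agdsc}, $O((1+\sqrt{h/\gb})\ell)$ calls suffice, starting from zero. If $g_r$ is $1$-smooth, we can instead apply \eqref{agdsc} directly to $g_r+\nor{\cdot-z}^2/(2h)$.

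\emph{Minimizing $\Psi$.} The function $\env_{1/h}\Psi$ has condition number at most $1+h$, and $\nor{\bar x}$ is moderate. By \eqref{agdsc} it suffices to minimize accurately $O(\sqrt h\,\ell)$ functions of the form $\Theta=\Psi+h\nor{\cdot-x'}^2/2$. Each is $(h+1)$-strongly convex, and is the mean of $B$ convex $(B+1)(h+1)$-smooth functions. An epoch of SVRG halves the expectation of $\Theta-\min\Theta$ with $O(B)$ evaluations of the maps $Q_r$.

To account for errors, compare an epoch with the exact one having the same starting point and random choices. Each update is a nonexpansive function of the current iterate, so the errors add up. The function $(\Theta-\min\Theta)^{1/2}$ has a moderate Lipschitz constant. Its root mean square is therefore multiplied by at most $2^{-1/2}$ in each epoch, up to an additive term which is a moderate multiple of the working precision. Take the precision $e^{-C\ell}$ and run $C\ell$ epochs. By Markov's inequality and a union bound, with probability at least $2/3$ all these minimizations reach the required accuracy and all iterates stay moderate. The algorithm stops if an iterate leaves this range.

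The inner loops store $O(1)$ vectors of dimension at most $d$, with $O(\ell)$ bits per entry. The number of calls is
\[
O\big(J\cdot\sqrt h\,\ell\cdot B\ell\cdot(1+\sqrt{h/\gb})\,\ell\big)=O\Big(BK\Big(1+\frac K{J\sqrt{\gb}}\Big)\ell^3\Big).\qedhere
\]
\end{proof}

\section{Discussion}

We have shown that, for black-box latent penalties in high dimension, the accelerated rate has to be paid for either with replication or with long proximal steps. With logarithmic memory per variable and many groups, the steps must have size about $K^2$. With unit steps, the memory must be of order $\tilde d\log K$, whatever the algorithm chooses to store. The norms of \cite{villa} fall on the favorable side by Example \ref{ex:norm}: for them, Theorem \ref{thm:upper} with $J=1$ gives $BK$ group projections, up to logarithms, with no replication.

Two gaps remain. For memory $sd$ with $s$ large, our bounds on the number of calls differ by a factor $\sqrt{\min\{s,K\}}$ besides logarithms, and we do not know which one is closer to the truth. In addition, the constant in the exponent of \eqref{lower} is far from the one in Theorem \ref{thm:upper}, so that the necessary number of bits per latent coordinate is determined only up to a constant factor.

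\appendix
\section{Inexact first order methods}

We state here the known results used in Section \ref{sec:upper}. Let $f$ be convex and $(1/h)$-smooth, with a minimizer $z^*$. Starting from $\bar z_0=z_0$, consider
\[
z_j=\bar z_{j-1}-h\nabla f(\bar z_{j-1})+\varepsilon_j,\qquad\bar z_j=z_j+\theta_j(z_j-z_{j-1}).
\]
If $\theta_j=(j-1)/(j+2)$, then by \cite[Proposition 2]{slb}
\begin{equation}\label{agd}
f(z_j)-\min f\le\frac2{h(j+1)^2}\Big(\nor{z_0-z^*}+2\sum_{i=1}^ji\nor{\varepsilon_i}\Big)^2 .
\end{equation}
If $f$ is also $1/(\kappa h)$-strongly convex, $\theta_j=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\nor{\varepsilon_i}\le\varepsilon$, then \cite[Proposition 4]{slb} implies
\begin{equation}\label{agdsc}
\nor{z_j-z^*}\le\sqrt{2\kappa}\,(1-\kappa^{-1/2})^{j/2}\nor{z_0-z^*}+4\kappa^{3/2}\varepsilon .
\end{equation}
Rounding errors can be included in $\varepsilon_j$.

Finally, let $\Theta$ be $\mu$-strongly convex, and the mean of convex $\kappa\mu$-smooth functions $\Theta_1,\dots,\Theta_B$. An epoch of SVRG from $\tilde z$ starts at $z=\tilde z$ and repeats $\lceil100\kappa\rceil$ times the update
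\[
z\leftarrow z-\frac1{10\kappa\mu}\big(\nabla\Theta_r(z)-\nabla\Theta_r(\tilde z)+\nabla\Theta(\tilde z)\big),
\]
with $r$ uniformly random. It returns the point at which a uniformly chosen update starts. By \cite[Theorem 1]{svrg}, the expectation of $\Theta-\min\Theta$ at this point is at most half of its value at $\tilde z$.

\end{document}
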